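\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{titlesec}
\renewcommand\thesection{\Roman{section}}
\titleformat{\section}[block]{\large\scshape\centering}{\thesection.}{1em}{}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\im}{Im}

\title{\bfseries RIP constants for Paley tight frames: a short way beyond Gershgorin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In compressed sensing, the restricted isometry property (RIP) of an explicit matrix is usually certified by the Gershgorin circle theorem. Arian and Y\i lmaz improved this estimate by a constant factor for the Paley tight frame of a prime $p\equiv 3 \pmod 4$, proving that $\delta_k\le \frac{2}{\pi}\frac{k}{\sqrt p}$. Their proof quotes an extremal theorem on the spectra of oriented graphs.

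We give a self-contained proof in which the cosine series of $|\sin t|$ is applied directly to the quantity that defines $\delta_k$. The constant term gives the bound, and every other term subtracts a square. No eigenvalue, extremal matrix or rearrangement is needed, and the estimate extends to signals that are not sparse. The two additive improvements of Arian and Y\i lmaz follow in a few lines.

\medskip
Index Terms--compressed sensing, restricted isometry property, Paley tight frame, Gershgorin bound, cosine series, Pick's inequality.
\end{abstract}

The RIP constant $\delta_k$ of a matrix $\Phi$ is the least $\delta$ such that $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all complex vectors $x$ with at most $k$ nonzero entries. If the columns have unit norm and their pairwise inner products have modulus at most $\mu$, then the Gershgorin circle theorem gives
\begin{equation}\label{gersh}
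\delta_k\le (k-1)\mu .
\end{equation}
With $m$ rows and substantially more columns, this certifies sparsity levels of order at most $\sqrt m$. Bourgain et al.\ \cite{bourgain} constructed explicit matrices that pass this square-root barrier, and Satake \cite{satake} showed that Paley tight frames pass it if the Paley graph conjecture holds.

Our subject is the unconditional estimate of Arian and Y\i lmaz \cite{AY}. Their main result \cite[Theorem 2]{AY} replaces $k-1$ in \eqref{gersh} by $2k/\pi$ for Paley tight frames. They deduce it from a theorem of Deng, Li, Shader and So \cite{deng}: the skew-adjacency matrix of an oriented graph on $k$ vertices has spectral radius at most $\cot\frac{\pi}{2k}$, the value for the transitive tournament. This inequality goes back to Pick \cite{pick}; see also Gregory, Kirkland and Shader \cite{GKS}. Grzesik, Kr\'al', Lov\'asz and Volec \cite{GKLV} proved the extremality of the transitive tournament by majorization.

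The simplest proof of that inequality known to us is due to Chen and Lin \cite[Lemma 2.3]{CL}. They bound a bilinear form by a sum of absolute values of $2\times2$ determinants. Then they change signs and sort the coordinates by angle, identify the resulting sum with the bilinear form of the transitive tournament, and diagonalize the matrix of that tournament. To reach the RIP bound, one also expresses $\delta_k$ through spectral norms and uses $\cot t\le 1/t$.

In this paper we keep only the first of these steps, which is the triangle inequality. In Section \ref{main} we show that the sum it produces equals $\frac2\pi\|x\|_1^2$ minus a sum of squares, and this proves the theorem. Using the signs of Fourier coefficients in this way is a classical device for energies on the circle; see Schoenberg \cite{schoenberg}, and Bilyk and Matzke \cite[Section 4]{BM} for angles between lines. Our contribution is the observation that it makes the comparison with the transitive tournament, and all spectral computations, unnecessary.

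Sections \ref{paley} and \ref{main} contain the whole proof. The two sections after them are supplements. Section \ref{additive} recovers the additive improvements of \cite{AY}, and Section \ref{sharp} gives an independent geometric argument for the cotangent bound.

\section{Paley tight frames and their Gramian matrices}\label{paley}

We use the frames of \cite{renes,BFMW} in the form given in \cite[Definition 1]{AY}. Write $e(u)=e^{2\pi i u/p}$.

\begin{definition}\label{frame}
For a prime $p\equiv3\pmod 4$, let $\Phi$ be the $\frac{p+1}{2}\times p$ matrix with entries $d_m\,e(mn)$. Here $m$ runs over the squares in $\mathbb Z_p$, including $0$, and $n$ runs over $\mathbb Z_p$. The weights are $d_0=\sqrt{1/p}$ and $d_m=\sqrt{2/p}$ for $m\ne0$.
\end{definition}

We recall the standard computation of the Gramian matrix. Each nonzero square has two square roots, so the $(j,l)$ entry of $\Phi^*\Phi$ is $g(l-j)/p$, where $g(a)=\sum_{u\in\mathbb Z_p}e(au^2)$. Clearly $g(0)=p$. Since $-1$ is not a square, $u^2$ and $-u^2$ together run twice through $\mathbb Z_p$. For $a\neq0$ we therefore have
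\[
g(a)+\overline{g(a)}=2\sum_{v}e(av)=0,\qquad
|g(a)|^2=\sum_{u,v}e\big(a(u-v)(u+v)\big)=\sum_{s,t}e(ast)=p .
\]
Thus $g(a)=\pm i\sqrt p$, and
\begin{equation}\label{gram}
\Phi^*\Phi=I+\frac{i}{\sqrt p}\,S,\qquad s_{jj}=0,\quad s_{jl}=\pm1\ \text{ for } j\ne l .
\end{equation}

\section{Improving the Gershgorin bound using a cosine series}\label{main}

The second assertion below is \cite[Theorem 2]{AY}, with the same constant and the same range of parameters.

\begin{theorem}\label{thm:main}
Let $\Phi$ be as in Definition \ref{frame}. Every $x\in\mathbb C^p$ satisfies
\begin{equation}\label{l1}
\Big|\,\|\Phi x\|_2^2-\|x\|_2^2\,\Big|\le\frac{2}{\pi\sqrt p}\,\|x\|_1^2 .
\end{equation}
In particular, for all $1\le k\le p$,
\[
\delta_k\le\frac2\pi\cdot\frac{k}{\sqrt p}.
\]
\end{theorem}

The only tool is the textbook expansion
\begin{equation}\label{series}
|\sin t|=\frac2\pi-\sum_{n\ge1}a_n\cos 2nt,\qquad a_n=\frac{4}{\pi(4n^2-1)}>0 .
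\end{equation}
To check it, note that $|\sin t|$ is even and $\pi$-periodic, and that $\int_0^\pi\sin t\cos2nt\,dt=\frac1{2n+1}-\frac1{2n-1}$ for $n\ge0$. The function is continuous and its Fourier coefficients are absolutely summable, so \eqref{series} holds for every real $t$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $x_j=r_je^{i\theta_j}$ with $r_j\ge0$. By \eqref{gram}, the real number $\sqrt p\,(\|\Phi x\|_2^2-\|x\|_2^2)$ equals $\sum_{j,l}i\,s_{jl}\overline{x_j}x_l$, whose real part is $\sum_{j,l}s_{jl}r_jr_l\sin(\theta_j-\theta_l)$. Using $|s_{jl}|\le1$ and then \eqref{series}, we get
\begin{equation}\label{chain}
\sqrt p\,\Big|\|\Phi x\|_2^2-\|x\|_2^2\Big|
\le\sum_{j,l}r_jr_l\,|\sin(\theta_j-\theta_l)|
=\frac2\pi\Big(\sum_jr_j\Big)^2-\sum_{n\ge1}a_n\Big|\sum_jr_je^{2in\theta_j}\Big|^2 .
\end{equation}
Dropping the last sum gives \eqref{l1}. If $x$ has at most $k$ nonzero entries, then $\|x\|_1^2\le k\|x\|_2^2$ by the Cauchy--Schwarz inequality, and the bound on $\delta_k$ follows.
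\end{proof}

\begin{remark}
The scalar inequality $\sum_{j,l}r_jr_l|\sin(\theta_j-\theta_l)|\le\frac2\pi(\sum_jr_j)^2$ proved in \eqref{chain} is not new. Its left side is twice the area of the polygon $[0,x_1]+\dots+[0,x_p]$, which has perimeter $2\sum_j r_j$. It is thus the isoperimetric inequality for this polygon, and \eqref{chain} is in the spirit of Hurwitz's proof of that inequality by Fourier series \cite{hurwitz}. The proof above does not use this interpretation.
\end{remark}

\section{The additive improvements without Dembo bounds}\label{additive}

Theorems 4 and 5 of \cite{AY} are proved there by induction, with Dembo bounds and a block generalization of them. Both follow from Theorem \ref{thm:main} once the case $k=3$ is checked.

Since $\Phi^*\Phi$ is Hermitian, $S$ is skew-symmetric. Writing $S_T$ for its principal submatrix on a set $T$, we obtain from \eqref{gram} that
\begin{equation}\label{norm}
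\sqrt p\,\delta_k=\max_{|T|=k}\|S_T\|,
\end{equation}
where $\|\cdot\|$ is the spectral norm.

\begin{theorem}\label{thm:add}
Let $\Phi$ be as in Definition \ref{frame}, and let $3\le k\le p$. Then
\[
\sqrt p\,\delta_k\le k-1-\frac{2(2-\sqrt3)}{k-1}
\qquad\text{and}\qquad
\sqrt p\,\delta_k\le k-1-\frac{2(2-\sqrt3)}{3}.
\]
\end{theorem}

\begin{remark}
The condition $k\ge3$ appears in the proof of \cite[Theorem 5]{AY}, though not in its statement. It is necessary, since $\delta_1=0$ and $\delta_2=1/\sqrt p$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:add}]
For $k\ge4$, both right sides exceed $k-\frac43\ge\frac{2k}3>\frac{2k}\pi$, so Theorem \ref{thm:main} applies. For $k=3$, both are at least $\sqrt3$. In this case $S_T$ is the matrix of the cross product with a vector $(\pm1,\pm1,\pm1)$, so $\|S_T\|=\sqrt3$.
\end{proof}

\section{A sharp bound using a single row}\label{sharp}

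The argument of \cite{AY} passes through the slightly smaller quantity $\cot\frac\pi{2k}=\frac{2k}{\pi}-O(1/k)$. We show that this known bound can also be reached without computing the spectrum of the transitive tournament.

\begin{theorem}\label{thm:cot}
Let $\Phi$ be as in Definition \ref{frame}, and let $1\le k\le p$. Then $\sqrt p\,\delta_k\le\cot\frac{\pi}{2k}$.
\end{theorem}

Gershgorin's argument reads one row of the eigenvalue equation, namely the row of a largest coordinate. The following lemma selects a better row. Its sorting step is the one in \cite{CL}, and the idea of locating eigenvalues with a polygon built from an eigenvector goes back to Dmitriev and Dynkin \cite{DD}.

\begin{lemma}\label{row}
Let $z_1,\dots,z_k$ be nonzero complex numbers, and put $h_j=\sum_{l}|\im(z_l/z_j)|$. Then $h_j\le\cot\frac\pi{2k}$ for some $j$.
\end{lemma}

\begin{proof}
We may assume that every $h_j$ is positive. Changing signs and relabelling, we may also assume that $0\le\arg z_1\le\dots\le\arg z_k<\pi$. For $0\le j\le k$, put $w_j=\sum_{l\le j}z_l-\sum_{l>j}z_l$. Then, for $j\geq1$,
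\[
w_j-w_{j-1}=2z_j,\qquad \im(w_j/z_j)=-h_j .
\]
Division by $z_j$ therefore turns $[w_{j-1},w_j]$ into a horizontal segment of length $2$ at distance $h_j$ from the real axis. If its midpoint has real part $c$, the angle it subtends at the origin is
\[
\int_{c-1}^{c+1}\frac{h_j\,dt}{h_j^2+t^2}\le\int_{-1}^{1}\frac{h_j\,dt}{h_j^2+t^2}=2\arctan\frac1{h_j}.
\]
The $k$ segments $[w_{j-1},w_j]$ avoid the origin and join $w_0$ to $w_k=-w_0$, so one of them subtends an angle of at least $\pi/k$. For this $j$ we have $\arctan(1/h_j)\ge\frac{\pi}{2k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cot}]
By \eqref{norm} and skew-symmetry, there are a set $T$ of size $k$, a real $\lambda$ with $|\lambda|=\sqrt p\,\delta_k$, and a vector $z\ne0$ with $S_Tz=i\lambda z$. Let $j$ be given by Lemma \ref{row}, applied to the $k'\le k$ nonzero coordinates of $z$. Dividing row $j$ by $z_j$ and taking imaginary parts gives
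\[
|\lambda|=\Big|\sum_{l\in T}s_{jl}\im(z_l/z_j)\Big|\le h_j\le\cot\frac{\pi}{2k'}\le\cot\frac\pi{2k}.\qedhere
\]
\end{proof}

\begin{remark}\label{equality}
Equality holds when $p\ge2^{k-1}$. Indeed, every tournament on $2^{k-1}$ vertices contains a transitive one on $k$ vertices: by the usual induction, pick a vertex and pass to the larger of its two neighbourhoods. So some $S_T$, suitably ordered, has all entries above the diagonal equal to $1$. With $\zeta=e^{i\pi/k}$, the vector $(1,\zeta,\dots,\zeta^{k-1})$ is then an eigenvector with eigenvalue $\frac{1+\zeta}{1-\zeta}=i\cot\frac\pi{2k}$, as in \cite{CL}. Hence $2/\pi$ cannot be replaced by a smaller absolute constant in Theorem \ref{thm:main}.
\end{remark}

\section{Concluding remarks}

When the inner products of distinct columns are purely imaginary, two coordinates of a signal interact only through the sine of their phase difference. Bounding $|\sin t|$ by its maximum leads to \eqref{gersh}. The identity in \eqref{chain} shows that its mean value $2/\pi$ may be used instead. The same proof gives $\delta_k\le\frac2\pi k\mu$ for every matrix whose columns have unit norm and purely imaginary pairwise inner products of modulus at most $\mu$.

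We have recovered all three unconditional RIP theorems of \cite{AY}. We do not claim the conditional result \cite[Proposition 1]{AY} on the square-root barrier. The induction given for it starts from $\sqrt p\,\delta_k\le k^{0.7}$ at two large values of $k$ that do not depend on $p$. By Remark \ref{equality}, this starting point fails for large $p$, because $\cot\frac{\pi}{2k}\ge k/2>k^{0.7}$ for $k\ge11$.

\end{document}
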